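\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{{\leftarrow}}
\newcommand{\ra}{{\rightarrow}}

\title{Faithfulness in Gaussian Chain Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider chain graphs with the Lauritzen-Wermuth-Frydenberg Markov property.
We give a short and self-contained proof of Pe\~na's theorem that, among the
regular Gaussian distributions factorizing according to a chain graph, the
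unfaithful ones form a Lebesgue null subset of a parameter space of positive
measure. We expand each conditional covariance as a sum whose terms represent
connecting routes, and we evaluate it at an explicit point outside the parameter
space where no term is negative.
\end{abstract}

\section{Introduction}

We consider chain graphs with the Lauritzen-Wermuth-Frydenberg (LWF) Markov
property. \citet[Theorems 4.1 and 4.2]{Pena2011} showed that the regular Gaussian
distributions factorizing according to a chain graph $G$ are parameterized by a
set of positive Lebesgue measure, and that only a null subset of them are
unfaithful to $G$. We give a simpler proof of this result, for the same graphs,
parameters and measure. Earlier results of this type cover acyclic directed
graphs \citep{Spirtes1993,Meek1995}, chain graphs with the
Andersson-Madigan-Perlman property \citep{Levitz2001}, and discrete distributions
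on LWF chain graphs \citep{StudenyBouckaert1998,Pena2009}.

Like \citet{Spirtes1993}, \citet{Meek1995} and \citet{Pena2011}, we express each
conditional independence as the vanishing of a polynomial in the parameters. The
difficulty is to show that this polynomial is not zero when the corresponding
separation fails. Pe\~na's proof, the only earlier one that we know of, first
settles two special kinds of connecting route. It then cuts a minimal connecting
route at a carefully chosen node and argues by induction on a recursively defined
number of cuts, using weak transitivity and a genericity argument at every step.
It also imports the existence of faithful Gaussian distributions for undirected
graphs \citep{Lnenicka2007}, the characterization of Markov equivalence
\citep{Frydenberg1990}, and the equivalence between factorization and the global
Markov property \citep{Lauritzen1996}. We replace all of this by two observations:
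\begin{itemize}
\item A geometric series expands the covariance of two variables given $X_Z$ into
terms that represent the routes connecting them given $Z$
(Lemma~\ref{lem:series}).
\item A polynomial can be shown to be non-zero by evaluating it anywhere, even at
a point that represents no distribution. Take the Laplacian of each connectivity
component, and shift it slightly downwards if the component meets $Z$ and upwards
otherwise. At this point all the routes contribute positively, so they cannot
cancel (Lemma~\ref{lem:signs}).
\end{itemize}
Beyond elementary linear algebra, we use only the formula for Gaussian
conditioning and the fact that a non-zero polynomial has a null zero set.

Both observations build on earlier ideas. Expanding covariances along a graph
goes back to \citet{Wright1934}; see \citet{Malioutov2006} for undirected graphs
and \citet{Sullivant2010} for treks. The trek separation theorem of the latter
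does not apply directly here, because under the LWF property a missing arrow need
not give a zero regression coefficient. Closest to our expansion are the matrix
treatments of separation by \citet{Marchetti2009} for acyclic directed graphs and
by \citet{Zhao2024}, who writes the connecting walks of a graph with directed and
bidirected edges as a series of treks glued at colliders. For undirected graphs,
it is known that a precision matrix with non-positive off-diagonal entries rules
out cancellation \citep{Fallat2017}. The change of sign caused by shifting a
Laplacian downwards is a matrix form of the anti-maximum principle of
\citet{Clement1979}. What we add is the expansion for LWF chain graphs and the use
of this change of sign to handle colliders.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:param} derives
the parameterization in matrix form. Section~\ref{sec:faith} proves the theorem,
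and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We begin with graphs. A graph $G$ has a finite node set $V$, no loops, and at most
one edge between two nodes, either undirected ($u-v$) or directed
($u\rightarrow v$). We write $IJ$ for $I\cup J$. A \emph{route} is a sequence of
one or more nodes, with repetitions allowed, in which consecutive nodes are
adjacent. It is \emph{undirected} if it uses no directed edge. Two nodes belong to
the same \emph{connectivity component}, or just component, if an undirected route
joins them. We call $G$ a \emph{chain graph} (CG) if its components can be
numbered $B_1,\dots,B_n$ so that every directed edge points from a component to a
later one. We fix such a numbering. The set $Pa(B)$ consists of the nodes $u$ with
$u\rightarrow v$ for some $v\in B$. The subgraph induced by $I$ is $G_I$. The
\emph{moral graph} $G^m$ is obtained by joining every two nodes of $Pa(B)$, for
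each component $B$, and dropping all directions.

The directed edges of a route cut it into undirected routes, called its
\emph{sections}. A section is a \emph{collider section} if it lies between two
directed edges that both point at it. A route is \emph{superactive} given
$Z\subseteq V$ if each of its collider sections meets $Z$ and each of its other
sections avoids $Z$. For disjoint $I,J,Z\subseteq V$, we write $I\perp_G J\mid Z$
if no route from $I$ to $J$ is superactive given $Z$. This is the definition of
separation in \citep{Pena2011}. It is due to \citet{Studeny1998}, who proved it
equivalent to the moralization criterion.

We turn to matrices. We write $M_{I,J}$ for a submatrix of $M$, and put
$M_I=M_{I,I}$ and $M_I^{-1}=(M_I)^{-1}$. The entries of the adjugate $\adj(M)$ are
polynomials in those of $M$, and $\adj(M)=\det(M)M^{-1}$ if $M$ is invertible. The
zero set of a non-zero real polynomial in $d$ variables has Lebesgue measure zero
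in $\mathbb{R}^d$ \citep{Okamoto1973}.

Lastly, a Gaussian distribution $\cN(\mu,\Omega^{-1})$ is \emph{regular} if its
covariance matrix is positive definite, and $\Omega$ is then its \emph{precision
matrix}. If $I$ and $J$ are disjoint and $p(x_{IJ})=\cN(\mu,\Omega^{-1})$, then
\citep[Appendix C]{Lauritzen1996}
\begin{equation}\label{eq:cond}
p(x_J\mid x_I)=\cN\bigl(\mu_J-\Omega_J^{-1}\Omega_{J,I}(x_I-\mu_I),\
\Omega_J^{-1}\bigr).
\end{equation}
Let now $p=\cN(\mu,\Omega^{-1})$ be the distribution of $X=(X_v)_{v\in V}$. We
write $I\perp_p J\mid Z$ if $X_I$ and $X_J$ are independent given $X_Z$. By
\eqref{eq:cond},
\begin{equation}\label{eq:ci}
I\perp_p J\mid Z\iff \bigl(\Omega_{V\setminus Z}^{-1}\bigr)_{i,j}=0
\text{ for all } i\in I,\ j\in J.
\end{equation}
We call $p$ \emph{faithful} to $G$ if $\perp_p$ and $\perp_G$ hold for exactly the
same triples of disjoint sets.

\section{Parameterization of chain graphs}\label{sec:param}

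Let $\cN(G)$ be the set of regular Gaussian distributions $p$ that
\emph{factorize} according to the CG $G$, which means that
\begin{itemize}
\item[F1.] $p(x)=\prod_{l=1}^n p(x_{B_l}\mid x_{Pa(B_l)})$, and
\item[F2.] for each component $B$, the density $p(x_{B\,Pa(B)})$ is a product of
non-negative functions, each depending only on a set of pairwise adjacent nodes of
$(G_{B\,Pa(B)})^m$.
\end{itemize}
The \emph{parameters} of a regular Gaussian distribution $p$ are its mean $\mu$
and two $V\times V$ matrices $A$ and $D$. For each component $B$, with $P=Pa(B)$,
let $\Omega^B$ be the precision matrix of the marginal $p(x_{BP})$, and put
\begin{equation}\label{eq:param}
A_B=\Omega^B_{B,B},\qquad D_{B,P}=-\Omega^B_{B,P}.
\end{equation}
All other entries of $A$ and $D$ are zero. By \eqref{eq:cond}, the equations
\eqref{eq:param} are equivalent to
\begin{equation}\label{eq:kernel}
p(x_B\mid x_P)=\cN\bigl(\mu_B+A_B^{-1}D_{B,P}(x_P-\mu_P),\ A_B^{-1}\bigr).
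\end{equation}

We say that $A$ \emph{fits} $G$ if it is symmetric and $A_{u,v}=0$ unless $u=v$ or
$u-v$. We say that $D$ \emph{fits} $G$ if $D_{u,v}=0$ unless $u\leftarrow v$. With
respect to $B_1,\dots,B_n$, such an $A$ is block diagonal and such a $D$ is
strictly block lower triangular. Through their free entries, the triples
$(\mu,A,D)$ with $A$ and $D$ fitting $G$ form the space $\mathbb{R}^d$, where the
\emph{dimension} $d$ of $G$ is $2|V|$ plus the number of edges. The
\emph{parameter space} is
\[
\Theta=\{(\mu,A,D)\in\mathbb{R}^d : A \text{ is positive definite}\}.
\]
These are the parameters and the parameter space of \citet{Pena2011}, except for
the sign of $D$, which does not affect Lebesgue measure. The bijection below is
his Lemma 3.1, of which we give a direct proof.

\begin{lemma}\label{lem:param}
Taking parameters is a bijection from $\cN(G)$ to $\Theta$. The distribution with
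parameters $(\mu,A,D)$ has precision matrix
\begin{equation}\label{eq:omega}
\Omega=(A-D)^TA^{-1}(A-D)=A-D-D^T+D^TA^{-1}D.
\end{equation}
\end{lemma}

\begin{proof}
We first show that a regular Gaussian distribution satisfies F2 iff its $A$ and
$D$ fit $G$. Let $B$ be a component and $P=Pa(B)$. Two distinct nodes $u,v\in BP$
are non-adjacent in $(G_{BP})^m$ iff they are non-adjacent in $G$ and not both in
$P$. So we must show that F2 holds for $B$ iff $\Omega^B_{u,v}=0$ for all such
pairs. If these entries vanish, then expanding the quadratic form in $p(x_{BP})$
gives the required product. Conversely, under F2, $\log p(x_{BP})$ is a sum of
functions none of which involves both $x_u$ and $x_v$. Its mixed unit difference
in these two variables, which equals $-\Omega^B_{u,v}$, is then zero.

The blocks $A_B$ are principal submatrices of positive definite matrices, so the
parameters of any $p\in\cN(G)$ lie in $\Theta$. They determine $p$ by F1 and
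\eqref{eq:kernel}.

Now take any $(\mu,A,D)\in\Theta$. The matrix $A-D$ is block lower triangular with
invertible diagonal blocks. Let $\xi$ have distribution $\cN(0,A)$, and let $p$ be
the distribution of $X=\mu+(A-D)^{-1}\xi$. It is a regular Gaussian distribution
with mean $\mu$ and precision matrix \eqref{eq:omega}. For each component $B$,
\[
X_B=\mu_B+A_B^{-1}D_{B,P}(X_P-\mu_P)+A_B^{-1}\xi_B .
\]
The earlier blocks of $X$ are functions of the earlier blocks of $\xi$, and so
they are independent of $\xi_B$. Hence the right-hand side of \eqref{eq:kernel} is
the distribution of $X_B$ given all the earlier blocks, and also given $X_P$
alone. It follows that $p$ satisfies F1 and has parameters $(\mu,A,D)$. As $A$ and
$D$ fit $G$, it satisfies F2 too.
\end{proof}

From now on we identify $\cN(G)$ with $\Theta\subseteq\mathbb{R}^d$.

\section{Faithfulness in chain graphs}\label{sec:faith}

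The two theorems of this section are Theorems 4.1 and 4.2 of \citet{Pena2011}.

\begin{theorem}\label{thm:positive}
For every CG $G$ of dimension $d$, the set $\cN(G)$ has positive Lebesgue measure
in $\mathbb{R}^d$.
\end{theorem}

\begin{proof}
The set $\Theta$ is open and contains $(0,\Id,0)$.
\end{proof}

The second theorem rests on three lemmas. For these, fix $Z\subsetneq V$ and put
$R=V\setminus Z$. Let $A$ and $D$ fit $G$, with $A$ and $A_R$ invertible but
\emph{not necessarily positive definite}, and define $\Omega$ by
\eqref{eq:omega}. Define $V\times V$ matrices $E$ and $F$ by
\[
E_R=A_R^{-1},\qquad E=0 \text{ outside } R\times R,\qquad F=E-A^{-1}.
\]
Write $u\sim v$ if some undirected route from $u$ to $v$ avoids $Z$, and
$u\approx v$ if some undirected route from $u$ to $v$ meets $Z$. Since routes may
repeat nodes, $u\approx v$ says that $u$ and $v$ lie in the same component and
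that this component meets $Z$. We have
\begin{equation}\label{eq:support}
E_{u,v}=0 \text{ unless } u\sim v,\qquad
F_{u,v}=0 \text{ unless } u\approx v,\qquad
D_{u,v}=0 \text{ unless } u\leftarrow v.
\end{equation}
The first claim holds because $A_R$ is block diagonal with respect to the classes
of $\sim$. The second holds because $E$ and $A^{-1}$ are block diagonal with
respect to the components, and agree on every component that avoids $Z$. We call
an entry of $E$, $F$, $D$ or $D^T$ \emph{permitted} if \eqref{eq:support} does not
force it to vanish.

Thus $F$ can stand for a collider section of a superactive route, $E$ for any
other section, and $D$ and $D^T$ for the directed edges. Accordingly, for a word
$w$ of length $m\ge0$ in the letters $\la$ and $\ra$, put
\[
\Pi_w=W_0M_1W_1\cdots M_mW_m .
\]
Here $M_r=D$ if the $r$-th letter is $\la$, and $M_r=D^T$ if it is $\ra$.
Moreover, $W_r=F$ if the letters in positions $r$ and $r+1$ are $\ra\la$, and
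$W_r=E$ otherwise. In particular, $W_0=W_m=E$. For example,
$\Pi_{\ra\la\la}=ED^TFDEDE$. The entry $(\Pi_w)_{i,j}$ is the sum of the terms
\begin{equation}\label{eq:term}
(W_0)_{u_0,v_0}(M_1)_{v_0,u_1}(W_1)_{u_1,v_1}\cdots
(M_m)_{v_{m-1},u_m}(W_m)_{u_m,v_m}
\end{equation}
over all choices of nodes with $u_0=i$ and $v_m=j$. Read $w$ as the list of
directions of the directed edges of a route, and $u_r$ and $v_r$ as the first and
last nodes of its $r$-th section. The definition of a superactive route then
becomes the following statement:
\begin{itemize}
\item[$(*)$] Some route from $i$ to $j$ is superactive given $Z$ iff, for some
word $w$, some term \eqref{eq:term} of $(\Pi_w)_{i,j}$ has only permitted entries
as factors.
\end{itemize}

\begin{lemma}\label{lem:series}
For fixed $A$ and all $D$ close enough to zero, $\Omega_R$ is invertible and
\[
\Omega_R^{-1}=\sum_w(\Pi_w)_R ,
\]
where the sum runs over all words and converges absolutely.
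\end{lemma}

\begin{proof}
There are $2^m$ words of length $m$, and each has $m$ factors $D$ or $D^T$, so the
sum converges absolutely for small $D$. Substitute $A^{-1}=E-F$ in the last
expression of \eqref{eq:omega}. As $E$ vanishes outside $R\times R$ and
$E_R=A_R^{-1}$, we get
\[
\Omega_R=(\Id-D_R^TE_R)\,A_R\,(\Id-E_RD_R)-Q,\qquad\text{where } Q=(D^TFD)_R .
\]
The matrix $E_RD_R$ and its transpose $D_R^TE_R$ are strictly block triangular,
hence nilpotent. So the product of three matrices above has the inverse
\[
T=\sum_{a,b\ge0}(E_RD_R)^a\,E_R\,(D_R^TE_R)^b .
\]
This is the sum of $(\Pi_w)_R$ over the words $w=\la^a\ra^b$, which are the words
with no occurrence of $\ra\la$. Since $QT$ tends to zero with $D$, for small $D$
the matrix $\Omega_R=(\Id-QT)T^{-1}$ is invertible and
\[
\Omega_R^{-1}=T+TQT+TQTQT+\cdots .
\]
The words with exactly $k$ occurrences of $\ra\la$ are the words
$w_0\,\ra\la\,w_1\cdots\ra\la\,w_k$ in which no $w_r$ has an occurrence, and this
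decomposition is unique. Hence $T(QT)^k$ is the sum of $(\Pi_w)_R$ over these
words. Summing over $k$ gives the result.
\end{proof}

\begin{lemma}\label{lem:signs}
There is a matrix $A$ fitting $G$, with $A$ and $A_R$ invertible, for which all
the permitted entries of $E$ and $F$ are positive.
\end{lemma}

\begin{proof}
Let $L$ be the Laplacian of the undirected edges of $G$, that is, the symmetric
matrix with $y^TLy=\sum_{u-v}(y_u-y_v)^2$. For each component $B$, the block $L_B$
is positive semidefinite and its kernel consists of the constant vectors. Let $A$
be block diagonal with
\[
A_B=\begin{cases}
L_B+\varepsilon\,\Id & \text{if $B$ avoids $Z$},\\
L_B-\varepsilon\,\Id & \text{if $B$ meets $Z$}.
\end{cases}
\]
The blocks of the first kind are positive definite for every $\varepsilon>0$. If
$\varepsilon>0$ is small enough, then every block of the second kind has the
following two properties.
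\begin{itemize}
\item[(a)] $A_{B\setminus Z}$ is positive definite (or empty). Indeed, a non-zero
vector on $B$ that vanishes on $B\cap Z$ is not constant, so $L_{B\setminus Z}$ is
positive definite.
\item[(b)] $A_B$ is invertible and all the entries of $A_B^{-1}$ are negative.
Indeed, diagonalizing $L_B$ shows that $-\varepsilon(L_B-\varepsilon\,\Id)^{-1}$
tends, as $\varepsilon\to0$, to the orthogonal projection onto the kernel of
$L_B$. Every entry of this projection is $1/|B|$.
\end{itemize}
Thus $A$ is invertible and $A_R$ is positive definite. Let $c$ exceed the
eigenvalues of $A_R$, and hence its diagonal entries. The matrix $H=\Id-A_R/c$ has
its eigenvalues in $(0,1)$. Its entries are non-negative, and positive on the
undirected edges within $R$. Therefore $E_R=c^{-1}\sum_{k\ge0}H^k$ has
non-negative entries, and $E_{u,v}>0$ whenever $u\sim v$. If $u\approx v$, then
$F_{u,v}=E_{u,v}-(A^{-1})_{u,v}>0$ by (b).
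\end{proof}

\begin{remark}
If $A$ is positive definite, then $F_{z,z}=-(A^{-1})_{z,z}<0$ for every $z\in Z$.
This is why we leave the parameter space. For an acyclic directed graph, the
construction amounts to giving the nodes of $Z$ negative error variances.
\end{remark}

\begin{lemma}\label{lem:poly}
For distinct $i,j\in R$, there is a real polynomial $S_{i,j,Z}$ on $\mathbb{R}^d$
such that
\begin{enumerate}
\item a distribution $p\in\cN(G)$ satisfies $i\perp_p j\mid Z$ iff $S_{i,j,Z}$
vanishes at its parameters, and
\item $S_{i,j,Z}$ is the zero polynomial iff $i\perp_G j\mid Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_{i,j,Z}=S(A,D)$ be the $(i,j)$ entry of the adjugate of
$\bigl((A-D)^T\adj(A)(A-D)\bigr)_R$. Whenever $A$ and $\Omega_R$ are invertible,
\begin{equation}\label{eq:S}
S(A,D)=\det(A)^{|R|-1}\det(\Omega_R)\,(\Omega_R^{-1})_{i,j}.
\end{equation}
The first claim follows from this, \eqref{eq:ci} and Lemma~\ref{lem:param}.

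Suppose that $i\perp_G j\mid Z$, and let $(\mu,A,D)\in\Theta$. By $(*)$, every
term \eqref{eq:term} vanishes, also when $D$ is replaced by $tD$. By
Lemma~\ref{lem:series} and \eqref{eq:S}, the polynomial $t\mapsto S(A,tD)$
vanishes for all small $t$, and hence for $t=1$. So $S$ vanishes on the non-empty
open set $\Theta$, and it is the zero polynomial.

Suppose instead that some route from $i$ to $j$ is superactive given $Z$. Take $A$
from Lemma~\ref{lem:signs}, and let every permitted entry of $D$ equal a small
$t>0$. Then every term \eqref{eq:term} is non-negative and, by $(*)$, at least one
is positive. Lemma~\ref{lem:series} gives $(\Omega_R^{-1})_{i,j}>0$, so
$S(A,D)\neq0$ by \eqref{eq:S}.
\end{proof}

\begin{theorem}\label{thm:null}
For every CG $G$ of dimension $d$, the distributions in $\cN(G)$ that are
unfaithful to $G$ form a set of Lebesgue measure zero in $\mathbb{R}^d$.
\end{theorem}

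\begin{proof}
Each of the statements $I\perp_G J\mid Z$ and $I\perp_p J\mid Z$ holds iff it
holds for all pairs $i\in I$, $j\in J$, the former by definition and the latter by
\eqref{eq:ci}. By Lemma~\ref{lem:poly}, then, $p\in\cN(G)$ is unfaithful iff some
non-zero polynomial $S_{i,j,Z}$ vanishes at its parameters. There are finitely
many of these polynomials, and each has a null zero set.
\end{proof}

Combining the two theorems gives the existence of faithful distributions.

\begin{corollary}\label{cor:exist}
For every CG $G$ of dimension $d$, the distributions in $\cN(G)$ that are faithful
to $G$ form a set of positive Lebesgue measure in $\mathbb{R}^d$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We have derived Pe\~na's theorem from one series expansion and one choice of
signs. The consequences that he draws from it, such as the completeness of the
separation criterion for regular Gaussian distributions and the agreement of the
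different notions of equivalence of CGs, follow from Corollary~\ref{cor:exist} as
in \citep{Pena2011}. The proof has two by-products:
\begin{itemize}
\item It reproves that every distribution in $\cN(G)$ satisfies the global Markov
property, since separation makes the polynomial of Lemma~\ref{lem:poly} vanish
identically.
\item It locates faithful distributions in a small explicit family. Let $\mu=0$,
let $A_{B_l}=L_{B_l}+s_l\,\Id$ for $1\le l\le n$, and let every permitted entry of
$D$ equal $t$. All the points at which we showed a polynomial $S_{i,j,Z}$ to be
non-zero have this form, so these polynomials remain non-zero as polynomials in
$(s_1,\dots,s_n,t)$. Hence almost every
$(s_1,\dots,s_n,t)\in(0,\infty)^n\times\mathbb{R}$ gives a distribution that is
faithful to $G$.
\end{itemize}

\end{document}
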